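\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Xcal}{\mathcal{X}}
\newcommand{\R}{\mathbf{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\RBM}{\operatorname{RBM}}
\newcommand{\tr}{\operatorname{tr}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Optimal Errors of Restricted Boltzmann Machines\\ under Continuous Learning Rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how well a Restricted Boltzmann Machine (RBM) with $n$ visible and $m\le 2^n/n$ hidden units can approximate arbitrary distributions when its parameters depend continuously on the target, as they do after any finite amount of gradient training. The optimal worst-case Kullback-Leibler divergence is
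$n-\log(m\mu)+O(\log\log\mu)$, where $\mu=\min\{m,n\}$.
Thus an error for which partition models need $K$ hidden units is reached with about $\max\{\sqrt K,K/n\}$ hidden units, and not with substantially fewer. For $m\ge n$ the RBM is nearly optimal among all models with equally many parameters. For $m\ll n$ a topological obstruction separates learning from expressive power: every continuous rule has error $n-O(\log m)$ on some target that a single hidden unit approximates within $O(m\log^3m)$.
\end{abstract}

\section{Introduction}
\label{sec:intro}

A Restricted Boltzmann Machine (RBM)~\cite{Smolensky} is a network of $n$ visible and $m$ hidden binary units in which only units of different kinds interact. We write the visible states as $v\in\Xcal=\{\pm1\}^n$ and put $g(s)=\ln(1+e^s)$. The parameters $\theta=(W,c,b)\in\R^{mn+m+n}$, where $W$ has rows $w_1,\dots,w_m$, define the visible distribution
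\begin{equation*}
q_\theta(v)=2^{-n}\exp\big(F_\theta(v)-A_\theta\big),\qquad
F_\theta(v)=b\cdot v+\sum_{j=1}^m g(w_j\cdot v+c_j),
\end{equation*}
where $A_\theta$ normalizes. The closure of the set of these distributions in the simplex $\Pcal$ of all distributions on $\Xcal$ is denoted by $\RBM_{n,m}$.

Sufficiently large RBMs approximate every distribution~\cite{LeRoux,MA}. For smaller ones, Mont\'ufar, Rauh and Ay~\cite{MRA} bounded the maximal Kullback-Leibler divergence from $\RBM_{n,m}$ by about $n-1-\log(m+1)$, using mixtures of products supported on the blocks of a partition. Mont\'ufar and Rauh~\cite{MR} later showed that $O(2^n\log n/n)$ hidden units suffice for universal approximation. Applied to a subset of the visible units, this lowers the bound by about $\log\log m$; see~\cite{Review} for a survey. In the other direction, an exponential family of dimension $k$ has maximal divergence at least $n-\log(k+1)$~\cite{Rauh}. As discussed in~\cite{MRA13}, this bound does not carry over to models with hidden units.

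These upper bounds are meant to guide the choice of $m$. For this purpose they leave two questions open:
\begin{itemize}
\item An RBM has about $mn$ parameters, but the bounds credit it with roughly the power of a table with $m$ entries. How many of the parameters can be put to use?
\item In the experiments of~\cite{MRA}, training often ended far from the best approximation. Is this a defect of particular algorithms, or is there an obstruction in the model itself?
\end{itemize}

In this paper we answer both questions for learning rules whose output depends continuously on the target. The optimal worst-case error of such a rule is, up to doubly logarithmic terms,
\begin{equation*}
n-2\log m\quad\text{for }m\le n,\qquad\qquad n-\log m-\log n\quad\text{for }n\le m\le 2^n/n .
\end{equation*}
Moreover, if $m=o(n/\log^3 n)$, then every such rule misses the best approximation of some target by $(1-o(1))n$ bits.

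Continuous parameter selection is the setting of the nonlinear widths of DeVore, Howard and Micchelli~\cite{DHM}, who used the Borsuk--Ulam theorem to bound errors in terms of the number of parameters. For feedforward networks it is known that best approximations cannot be chosen continuously~\cite{KKV}, and that discontinuous choices can give faster rates~\cite{Yarotsky}. Our lower bound for $m\ge n$ is a parameter count in this tradition, and it is the easy part. The main contributions are a spectral learning rule that nearly attains it, and the lower bound for $m<n$, which shows that only about $m^2$ of the $mn$ parameters are effective.

Section~\ref{sec:error} defines learning rules and their errors. Section~\ref{sec:tools} collects the tools. Section~\ref{sec:hard} constructs targets that are easy to represent and hard to learn. The optimal error is determined in Section~\ref{sec:max}.

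\section{Learning Error}
\label{sec:error}

We write $\log$ for the base $2$ logarithm and measure the entropy $H(p)$ and the divergence $D(p\|q)$ in bits, so that
\begin{equation}\label{eq:KL}
D(p\|q_\theta)=n-H(p)-\log(e)\,\E_p(F_\theta-A_\theta).
\end{equation}
The letter $C$ denotes absolute constants, which may change from line to line, and $\|\cdot\|$ is the Euclidean norm (the Frobenius norm for matrices).

A \emph{learning rule} is a continuous map $\theta\colon\Pcal\to\R^{mn+m+n}$. Nothing is assumed about its modulus of continuity, its running time or the size of the weights. Any fixed number of updates that are continuous in the current parameters and in $p$, started from a given initial value, is a learning rule. Examples are gradient ascent on the likelihood and contrastive divergence~\cite{Hinton} with expected updates.

Following~\cite[Section 2]{MRA}, the error $D(p\|q_{\theta(p)})$ splits into the \emph{approximation error} $D(p\|\RBM_{n,m})=\inf_\theta D(p\|q_\theta)$ and a remainder, the \emph{learning error}. We compare
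\begin{equation*}
D_{\RBM_{n,m}}=\max_{p\in\Pcal}D(p\|\RBM_{n,m})
\qquad\text{and}\qquad
L_{n,m}=\inf_{\text{rules }\theta}\ \max_{p\in\Pcal}D(p\|q_{\theta(p)}).
\end{equation*}
Clearly $D_{\RBM_{n,m}}\le L_{n,m}\le n$, and $L_{n,m}$ is non-increasing in $m$. Applying a rule to a marginal of $p$ and leaving the other visible units uniform shows that
\begin{equation}\label{eq:ignore}
L_{n,m}\le L_{k,m}+n-k\qquad\text{for }k\le n .
\end{equation}
For later comparison we record what a simple discontinuous choice achieves.

\begin{lemma}\label{lem:top}
If $1\le m\le2^{n-1}$, then $D_{\RBM_{n,m}}\le n-\log m-\log(n-\log m)+1$.
\end{lemma}
\begin{proof}
Let $S$ consist of $m$ most probable states of $p$, and put $\alpha=p(S)$ and $k=n-\log m$. The average $q$ of the uniform distribution and $p(\cdot\,|S)$ lies in $\RBM_{n,m}$ by~\cite[Theorem 4.1]{MRA}. Since $p\le\alpha/m$ outside $S$,
\begin{equation*}
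D(p\|q)\le1+\alpha\log\alpha+(1-\alpha)(k+\log\alpha)=1+k-\log k+\big(\log(\alpha k)-\alpha k\big),
\end{equation*}
and the last bracket is negative.
\end{proof}

\section{Selections, Fixed Points and Roundings}
\label{sec:tools}

\subsection{Sparse selections and fixed points}

We use the standard properties of the dimension of semialgebraic sets~\cite{BCR}. In particular, a compact subset of a $k$-dimensional semialgebraic set has covering dimension at most $k$. The next two lemmas are variants of classical arguments.

\begin{lemma}\label{lem:select}
Let $Z$ be a compact metric space, and let $\Psi\colon Z\to\R^N$ be continuous, with image contained in a semialgebraic set of dimension at most $k$. Let $U_1,\dots,U_l\subseteq Z$ be open sets such that each fiber of $\Psi$ lies in one of them. Then there is a continuous map $\sigma$ from $\R^N$ to the probability vectors of length $l$ such that, for all $z\in Z$, the vector $\sigma(\Psi(z))$ has at most $k+1$ non-zero entries, and $\sigma_i(\Psi(z))>0$ implies $z\in U_i$.
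\end{lemma}
\begin{proof}
The sets $\Psi(Z)\setminus\Psi(Z\setminus U_i)$ form an open cover of the compact space $\Psi(Z)$. Shrink it to an open cover in which no point lies in more than $k+1$ sets, and take a subordinate partition of unity. Extend it to $\R^N$ by Tietze's theorem and compose with the nearest point map onto the simplex.
\end{proof}

\begin{corollary}\label{cor:count}
Let $q_\theta$, $\theta\in\R^k$, be any continuously parametrized model on $\Xcal$, and let $\theta\colon\Pcal\to\R^k$ be continuous. Then $\sup_pD(p\|q_{\theta(p)})\ge n-\log(k+1)$. In particular,
$L_{n,m}\ge n-\log\big((m+1)(n+1)\big)$.
\end{corollary}
\begin{proof}
For $\eta>0$ apply Lemma~\ref{lem:select} to $\Psi=\theta$ and the sets $U_v=\{p:q_{\theta(p)}(v)<2^{\eta-n}\}$, $v\in\Xcal$. By Brouwer's theorem $\sigma\circ\theta$ has a fixed point $p$. It has at most $k+1$ atoms, and $q_{\theta(p)}<2^{\eta-n}$ on each of them. Hence $D(p\|q_{\theta(p)})\ge n-\eta-\log(k+1)$.
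\end{proof}

To go beyond the parameter count we combine the theorems of Brouwer and Borsuk--Ulam. Let $S^M$ be the sphere of unit vectors $u=(u_0,\dots,u_M)$.

\begin{lemma}\label{lem:BB}
Let $P\colon\Pcal\times S^M\to\Pcal$ and $Q\colon\Pcal\times S^M\to\R^M$ be continuous, with $P$ even and $Q$ odd in $u$. Then there is a pair $(p,u)$ with $P(p,u)=p$ and $Q(p,u)=0$.
\end{lemma}
\begin{proof}
Let $B$ be a closed ball in the affine hull of $\Pcal$ that contains $\Pcal$ in its interior. Extend $P$ and $Q$ through the nearest point map $B\to\Pcal$. Then $(p-P,Q)$ is a section of a vector bundle of rank $\dim B+M$ over $B\times\mathbf{RP}^M$, namely the sum of a trivial bundle and $M$ copies of the tautological line bundle. Fix $p_0\in\Pcal$. The linear homotopy to the section $(p-p_0,u_1,\dots,u_M)$ has no zero over $\partial B$, because its first component is always $p$ minus a point of $\Pcal$. The latter section has exactly one zero, and this zero is transverse. By homotopy invariance of the number of zeros modulo $2$, the section $(p-P,Q)$ has a zero. There $p=P(p,u)\in\Pcal$.
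\end{proof}

\subsection{Rounding}

We use the following theorem of Banaszczyk~\cite{Banaszczyk}. He treats the case $\zeta=0$, and the general case follows because linear discrepancy is at most twice hereditary discrepancy~\cite{LSV}.

\begin{lemma}[\cite{Banaszczyk,LSV}]\label{lem:round}
There is an absolute constant $C_B\geq 1$ with the following property. If $M\ge2$, if $a_1,\dots,a_k\in\R^M$ have norm at most $1$, and if $\zeta\in[-1,1]^k$, then some $x\in\{\pm1\}^k$ satisfies
$\|\sum_i(x_i-\zeta_i)a_i\|_\infty\le C_B\sqrt{\log M}$.
\end{lemma}

A coordinate $i$ of $\zeta$ is \emph{fractional} if $|\zeta_i|<1$. By rounding only these, we may assume that $x_i=\zeta_i$ at all other coordinates.

\section{Distributions that RBMs can approximate but not learn}
\label{sec:hard}

A \emph{face} $\Phi\subseteq\Xcal$ of dimension $h$ is obtained by fixing $n-h$ coordinates, and $-\Phi$ is the opposite face. In practice one trains several machines and keeps the best one, which is a discontinuous operation. We therefore treat $R$ rules at once.

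\begin{theorem}\label{thm:hard}
Let $\theta^1,\dots,\theta^R$ be learning rules for $\RBM_{n,m}$, and let $M=Rm\ge4$. There is a target $p\in\Pcal$ with the following properties:
\begin{itemize}
\item It has at most $CM^2\log^3M$ atoms, and they lie in $\Phi\cup-\Phi$ for a face $\Phi$ of dimension at most $CM\log^3M$.
\item For every $r=1,\dots,R$,
\begin{equation*}
D(p\|q_{\theta^r(p)})\ge n-2\log M-3\log\log M-\log R-C .
\end{equation*}
\end{itemize}
\end{theorem}

By continuity $p$ can be taken to have rational entries, that is, to be an empirical distribution.

\begin{corollary}\label{cor:hard}
In the situation of Theorem~\ref{thm:hard}:
\begin{itemize}
\item The target satisfies $D(p\|\RBM_{n,1})\le CM\log^3M$. Hence each of the $R$ rules has learning error at least $n-CM\log^3M$ on it.
\item Suppose that for each $r$ we have a sequence of rules $\theta^r_1,\theta^r_2,\dots$ whose error on every target is non-increasing, as for the gradient flow of the likelihood stopped at times $1,2,\dots$. Then there is one target for which the theorem holds at all times.
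\end{itemize}
\end{corollary}
\begin{proof}
The uniform distribution on $\Phi\cup-\Phi$ lies in $\RBM_{n,1}$~\cite[Theorem 4.1]{MRA}, and the divergence of $p$ from it is at most $\dim\Phi+1$. For the second statement, the targets for which the theorem holds at time $i$ form a non-empty compact set, and these sets decrease with $i$.
\end{proof}

The dimension of $\Phi$ is optimal up to the logarithmic factor, already for $R=1$. Indeed, let $h<n$ and consider the exponential family
$\tilde q_\vartheta(v)\propto\exp(\sum_{i\le h+1}v_i\sum_{j\ne i}\vartheta_{ij}v_j)$.
A face $\Phi$ of dimension $h$ fixes one of the first $h+1$ coordinates, so the closure of this family contains the uniform distribution on $\Phi\cup-\Phi$. The minimizer of the strongly convex function $D(p\|\tilde q_\vartheta)+\eta\|\vartheta\|^2$ is continuous in $p$. The $i$th summand of the exponent needs one hidden unit, since it is the limit of $g(2s)-s-\Omega$ for $s=\Omega v_i+\sum_{j\neq i}\vartheta_{ij}v_j$ and $\Omega\to\infty$. For small $\eta$ and large $\Omega$ we obtain a rule with $h+1$ hidden units and error at most $h+2$ on all targets supported on two opposite $h$-faces. So one hidden unit approximates these targets, $h+1$ hidden units learn them, and $o(h/\log^3h)$ hidden units leave an error of $n-O(\log h)$.

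The idea of the proof of Theorem~\ref{thm:hard} is to find a target concentrated near $\pm\zeta$, for a point $\zeta$ of the solid cube that is orthogonal to all learned weight vectors. The difficulty is that $\zeta$ is not a vertex. Since the weights are unbounded, rounding a single coordinate can change $F_\theta$ by an arbitrary amount. The next lemma deals with this. It splits the coordinates into a small head, which is left random, and a tail, which can be rounded. For a single weight vector, the alternative between a regular tail and a negligible tail is the critical index argument of Servedio~\cite{Servedio}. Here we need one head for all weight vectors, controlled continuously.

\begin{lemma}\label{lem:head}
Let $M\ge4$. There is a continuous map $s\colon\R^{M\times n}\to[0,1]^n$ such that $s(W)$ has at most $CM\log^3M$ entries different from $1$, and such that the following holds. Let $\zeta\in[-1,1]^n$ vanish wherever $s(W)$ vanishes, and let $W\zeta=0$. Then there are a partition $\{1,\dots,n\}=J\cup T$ with $\zeta_J=0$ and a vector $x\in\{\pm1\}^T$, equal to $\zeta$ at all non-fractional coordinates, such that for every $c\in\R^M$ at least $7/8$ of all $y\in\{\pm1\}^J$ satisfy
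\begin{equation}\label{eq:dominate}
\frac12\sum_{\pm}g\big(w_j\cdot(y,\pm x)+c_j\big)\le\E_\xi\, g\big(w_j\cdot(y,\xi)+c_j\big)+\frac1M
\qquad\text{for all }j=1,\dots,M.
\end{equation}
Here $\xi$ is uniform on $\{\pm1\}^T$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:head}]
\emph{Definition of $s$.} Let $\Lambda=\lceil2\log M\rceil+3$. Let $\epsilon_j$ be the largest number for which there is a set $I$ of $\Lambda$ coordinates such that the $2^\Lambda$ sums $\sum_{i\in I}\pm w_{ji}$ have mutual distances at least $2\epsilon_j$. If $n<\Lambda$, put $\epsilon_j=0$. For a set $T$ of coordinates let $w_{j,T}$ be the restriction of $w_j$ to $T$, and define
\begin{gather*}
\rho_j=\max\{\epsilon_j,1/M\},\qquad N_j(T)=\max\{\|w_{j,T}\|,\rho_j\},\\
\Gamma_i(T)=\sum_{j=1}^M\frac{w_{ji}^2}{N_j(T)^2},\qquad
\pi_i=\min_{T\ni i}\ \max_{i'\in T}\Gamma_{i'}(T).
\end{gather*}
All these quantities are continuous in $W$. Put $\tau=1/(4C_B^2\log M)$ and $s_i=\min\{1,(2-2\pi_i/\tau)_+\}$. Thus $s_i=1$ if $\pi_i\le\tau/2$, and $s_i=0$ if $\pi_i\ge\tau$.

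\emph{Few entries differ from $1$.} Start with the set of all coordinates. As long as the current set $T$ contains some $i$ with $\Gamma_i(T)>\tau/2$, remove one such $i$. Every coordinate that remains at the end has $\pi_i\le\tau/2$. If $i_1,\dots,i_h$ are the removed coordinates, in this order, and $h\ge1$, then
\begin{equation}\label{eq:peel}
\frac{\tau h}2\le\sum_{j=1}^M\sum_{k=1}^h\frac{w_{ji_k}^2}{\max\{\sum_{l\ge k}w_{ji_l}^2,\ \rho_j^2\}}.
\end{equation}
Fix $j$. The numbers $|w_{ji}|$ that exceed $\rho_j$ can be covered by $\Lambda-1$ intervals of the form $(\omega/2,\omega]$. Otherwise a greedy choice gives $\Lambda$ of them with $\omega_r\ge2\omega_{r+1}$ and $\omega_\Lambda>\rho_j$. Since $\omega_r-\omega_{r+1}-\dots-\omega_\Lambda\ge\omega_\Lambda$, their signed sums are $2\omega_\Lambda$-separated, contradicting $\epsilon_j\le\rho_j$.

Among the terms of the inner sum of~\eqref{eq:peel} that belong to one interval, the $r$th from the end is at most $4/r$. So they contribute at most $4(1+\ln h)$. For the terms with $|w_{ji_k}|\le\rho_j$, let $\alpha_k=w_{ji_k}^2/\rho_j^2\le1$, and let $\Sigma_k$ be the sum of these $\alpha_l$ over $l\ge k$. Such a term is at most
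\begin{equation*}
\frac{2\alpha_k}{1+\Sigma_k}\le2\ln\frac{1+\Sigma_k}{1+\Sigma_k-\alpha_k},
\end{equation*}
so together they contribute at most $2\ln(1+h)$. Hence $\tau h/2\le4M\Lambda(1+\ln h)$, which gives $h\le CM\log^3M$.

\emph{Rounding the tail.} Now let $T=\{i:\pi_i\le\tau\}$, and let $J$ be its complement. Then $\zeta_J=0$. Each $i\in T$ lies in a set $T'$ with $\max_{i'\in T'}\Gamma_{i'}(T')\le\tau$. Such a set is contained in $T$, so $\Gamma_i(T)\le\Gamma_i(T')\le\tau$. Apply Lemma~\ref{lem:round} to the vectors $\tau^{-1/2}(w_{ji}/N_j(T))_{j}$, $i\in T$. As $w_{j,T}\cdot\zeta_T=0$, we obtain a rounding $x$ of $\zeta_T$ such that
\begin{equation*}
\beta_j:=|w_{j,T}\cdot x|\le N_j(T)/2\qquad\text{for all }j.
\end{equation*}

\emph{Proof of~\eqref{eq:dominate}.} Fix $j$, put $a=w_{j,J}\cdot y+c_j$, and let $\bar g(\beta)=\frac12(g(a+\beta)+g(a-\beta))$. This function is even, convex and $1$-Lipschitz, and it is non-decreasing for $\beta\ge0$. We must show that $\bar g(\beta_j)\le\E\bar g(|w_{j,T}\cdot\xi|)+1/M$. There are three cases.

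If $N_j(T)=\|w_{j,T}\|$, then Khintchine's inequality gives $\E|w_{j,T}\cdot\xi|\ge\|w_{j,T}\|/\sqrt3\ge\beta_j$, and the claim follows for every $y$ from Jensen's inequality.

If $N_j(T)=1/M$, then $\bar g(\beta_j)\le\bar g(0)+1/M$ for every $y$, which suffices.

Otherwise $N_j(T)=\epsilon_j>\|w_{j,T}\|$. Each coordinate of a set $I$ attaining $\epsilon_j$ satisfies $|w_{ji}|\ge\epsilon_j$, so $I\subseteq J$. Given the entries of $y$ outside $I$, the number $a$ takes $2^\Lambda$ equally likely values that are $2\epsilon_j$-separated. Thus $|a|<M\epsilon_j$ has probability at most $M2^{-\Lambda}\le1/(8M)$. If $|a|\ge M\epsilon_j$, then $g''(t)\le e^{-|t|}$ yields
\begin{equation*}
\bar g(\beta_j)-\bar g(0)\le\frac{\beta_j^2}2e^{-(|a|-\beta_j)}\le\frac{\epsilon_j^2}8e^{-M\epsilon_j/2}\le\frac1{M^2},
\end{equation*}
where we used $e^{-t}\le2/t^2$ for $t>0$. A union bound over $j$ finishes the proof.
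\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Stack the weights and hidden biases of the $R$ machines into $W=W(p)\in\R^{M\times n}$ and $c=c(p)\in\R^M$. Write $F_r$ and $A_r$ for $F_{\theta^r(p)}$ and $A_{\theta^r(p)}$.

We use the parametrization of Hobby and Rice~\cite{HR}. Given $u\in S^M$, cut $[0,n]$ into consecutive intervals of lengths $nu_0^2,\dots,nu_M^2$, and give them the signs of $u_0,\dots,u_M$. Let $z_i(u)$ be the integral of this sign function over $[i-1,i]$. The map $z\colon S^M\to[-1,1]^n$ is continuous and odd, and $z(u)$ has at most $M$ fractional coordinates. With $s$ from Lemma~\ref{lem:head}, put
\begin{equation*}
\zeta_i(p,u)=s_i(W(p))\,z_i(u),\qquad \Phi(\zeta)=\{v\in\Xcal: v_i\zeta_i>-1\text{ for all }i\}.
\end{equation*}
Then $\zeta$ is continuous and odd in $u$, and the number of its fractional coordinates is bounded by some $h\le CM\log^3M$. These are the free coordinates of the face $\Phi(\zeta)$. Let $Z$ be the compact set of all $(p,u)$ with $W\zeta=0$.

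For $v,v'\in\Xcal$ let $\nu_{v,v'}=\frac14(\delta_v+\delta_{-v}+\delta_{v'}+\delta_{-v'})$. Let $U_{v,v'}$ be the set of all $(p,u)\in Z$ such that
\begin{equation}\label{eq:U}
v,v'\in\Phi(\zeta)\cup-\Phi(\zeta)\qquad\text{and}\qquad\E_{\nu_{v,v'}}(F_r-A_r)<\ln(8R)+2\quad\text{for all }r .
\end{equation}
These sets are open in $Z$. We claim that they cover $Z$. Given $(p,u)\in Z$, take $J$, $T$ and $x$ from Lemma~\ref{lem:head}, and let $\bar F_r(y)=\E_\xi F_r(y,\xi)$. Jensen's inequality gives $\E_y\exp(\bar F_r(y)-A_r)\le1$ for uniform $y$. By Markov's inequality, at least $7/8$ of all $y$ satisfy $\bar F_r(y)-A_r\le\ln(8R)$ for all $r$. At least $3/4$ of all $y$ also satisfy~\eqref{eq:dominate}, and hence
\begin{equation*}
\tfrac12\big(F_r(y,x)+F_r(y,-x)\big)\le\bar F_r(y)+m/M\le A_r+\ln(8R)+1\qquad\text{for all }r.
\end{equation*}
So this holds simultaneously for some $y$ and its negative. Then $v=(y,x)$ and $v'=(-y,x)$ lie in $\Phi(\zeta)$ and satisfy~\eqref{eq:U}.

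Next we show that~\eqref{eq:U} involves only about $Mh$ parameters. Consider the map
\begin{equation*}
\Psi(p,u)=\big(\zeta\zeta^\top,\ W\operatorname{diag}(1-\zeta_1^2,\dots,1-\zeta_n^2),\ c,\ A_1,\dots,A_R\big),
\end{equation*}
which is continuous on $\Pcal\times S^M$ and even in $u$. Its image lies in a finite union of polynomial images of $\R^k$, one for each face of dimension at most $h$, where $k=h+Mh+M+R$. The value of $\Psi$ determines $\zeta$ up to sign, and it determines the columns of $W$ at the fractional coordinates. On $Z$ it therefore determines $Wv=W(v-\zeta)$ for every $v\in\Phi(\zeta)$. The visible biases do not enter~\eqref{eq:U}, because $\nu_{v,v'}$ has mean zero. Hence each $U_{v,v'}$ is a union of fibers of $\Psi|_Z$.

Let $\sigma$ be given by Lemma~\ref{lem:select} for $\Psi|_Z$ and this cover, and apply Lemma~\ref{lem:BB} to
\begin{equation*}
P(p,u)=\sum_{v,v'}\sigma_{v,v'}(\Psi(p,u))\,\nu_{v,v'},\qquad Q(p,u)=W(p)\zeta(p,u).
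\end{equation*}
We obtain $(p,u)\in Z$ with $p=P(p,u)$. This $p$ has at most $4(k+1)\le CM^2\log^3M$ atoms, they lie in $\Phi(\zeta)\cup-\Phi(\zeta)$, and $\E_p(F_r-A_r)\le\ln(8R)+2$ for all $r$. The bound on the divergence follows from~\eqref{eq:KL} and $H(p)\le\log(4(k+1))$.
\end{proof}

\section{Maximal Errors of Learning Rules}
\label{sec:max}

Corollary~\ref{cor:count} and Theorem~\ref{thm:hard} give two obstructions to learning. In this section we show that the stronger of the two is always nearly attained.

\begin{theorem}\label{thm:main}
Let $n\ge4$ and $4\le m\le2^n/n$, and put $\mu=\min\{m,n\}$. Then
\begin{equation*}
n-\log(m\mu)-3\log\log\mu-C\ \le\ L_{n,m}\ \le\ n-\log(m\mu)+6\log\log\mu+C .
\end{equation*}
\end{theorem}

A partition model with $K$ equal blocks has maximal divergence $n-\log K$, and the construction of~\cite{MRA} reaches this error with about $K/2$ hidden units. By Theorem~\ref{thm:main}, the number of hidden units that a learning rule needs for it is $\max\{\sqrt K,K/n\}$, up to factors polylogarithmic in $n$.

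The two regimes differ in nature. For $m\ge n$, Corollary~\ref{cor:count} shows that no continuously parametrized and continuously trained model with equally many parameters improves on the RBM by more than $O(\log\log n)$ bits. For $m\le n$, Lemma~\ref{lem:top} gives
\begin{equation*}
L_{n,m}-D_{\RBM_{n,m}}\ge\log(n/m)-3\log\log m-C,
\end{equation*}
so for small $m$ even the worst-case approximation error is out of reach.

We now construct the rule for the upper bound. Let $d=2^\ell$ and $a\ge\ell\geq 1$, and suppose that $n=a+d$. Write $v=(y,x)$ with an address $y\in\{\pm1\}^a$ and $x\in\{\pm1\}^d$. For $0\le i\le\ell$, a \emph{node of height $i$} is a face $Y\subseteq\{\pm1\}^a$ whose free coordinates are the last $i$ coordinates. The nodes form a binary forest under inclusion. The leaves are single addresses, and the roots have $d$ elements. Nodes of positive height are called \emph{inner}.

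Fix an integer $1\le t<d$. We would like to gain $\log t$ bits over the partition model of the addresses. Only conditional probabilities above $1/t$ stand in the way, so we put
\begin{equation*}
p^+(y,x)=\big(p(y,x)-p(y)/t\big)_+,\qquad\alpha=\sum_{y,x}p^+(y,x),\qquad S_Y=\sum_{y\in Y}\sum_xp^+(y,x)\,xx^\top .
\end{equation*}
For each $y$, at most $t$ of the numbers $p^+(y,x)$ are non-zero. Let $\lambda_1\ge\lambda_2\ge\dots$ denote eigenvalues, and let $(\cdot)_+$ also denote the positive part of a symmetric matrix. Put $\kappa_Y=\lambda_1(S_Y)$ if $Y$ is a root, and $\kappa_Y=\lambda_{t+1}(S_Y)$ for the other inner nodes.

At a single leaf there are directions of large second moment, but one cannot choose a few of them continuously. The proof uses two lemmas to get around this. The first shows that, higher up in the forest, large eigenvalues either become numerous or reach a root. Its proof is the merging argument for the Frequent Directions sketch~\cite{FD}. The second shows that in both cases a continuous choice exists.

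\begin{lemma}\label{lem:spectral}
The sum of $\kappa_Y$ over all inner nodes is at least $d\alpha/(2t)$.
\end{lemma}
\begin{proof}
Put $B_Y=S_Y$ at the leaves. At an inner node $Y$ with children $Y'$ and $Y''$ put
\begin{equation*}
B_Y=(B_{Y'}+B_{Y''}-\kappa_YI)_+ .
\end{equation*}
By induction, $0\preceq B_Y\preceq B_{Y'}+B_{Y''}\preceq S_Y$. By monotonicity of eigenvalues and the definition of $\kappa_Y$, every $B_Y$ has rank at most $t$, and $B_Y=0$ at the roots. Since $B_{Y'}+B_{Y''}$ has rank at most $2t$,
\begin{equation*}
\tr B_{Y'}+\tr B_{Y''}-\tr B_Y\le2t\kappa_Y .
\end{equation*}
Summed over all inner nodes, the left side telescopes to the total trace at the leaves, which is $d\alpha$.
\end{proof}

\begin{lemma}\label{lem:generic}
For every inner node $Y$ and every $\eta>0$ there is a continuous map $p\mapsto V_Y\in\R^{|Y|\times d}$ with $\|V_Y\|=1$ and $\tr(V_YS_YV_Y^\top)\ge\kappa_Y-\eta$.
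\end{lemma}
\begin{proof}
The matrix $Q=(S_Y-(\kappa_Y-\eta)I)_+$ is continuous in $p$. It suffices to find a fixed matrix $G\in\R^{|Y|\times d}$ with $GQ\ne0$ for all $p$. Then $V_Y=GQ/\|GQ\|$ works, because its rows lie in the span of the eigenvectors of $S_Y$ with eigenvalue above $\kappa_Y-\eta$.

If $Y$ is a root, then $Q\ne0$ and $|Y|=d$, so we take $G=I$. Otherwise $Q$ has rank at least $t+1$. It is a semialgebraic function of the restriction of $p^+$ to $Y\times\{\pm1\}^d$, which has at most $t|Y|$ non-zero entries. So $Q$ ranges over a semialgebraic set of dimension at most $t|Y|$. The set of pairs $(G,Q)$ with $GQ=0$ therefore has dimension at most
\begin{equation*}
t|Y|+|Y|(d-t-1)<|Y|d,
\end{equation*}
and its projection misses some $G$.
\end{proof}

\begin{lemma}\label{lem:upper}
There is an absolute constant $\ell_0$ such that, if $a\ge\ell\ge\ell_0$, $a+2^\ell\le n$ and $m\ge5\ell^22^a$, then
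$L_{n,m}\le n-a-\ell+2\log\ell+C$.
\end{lemma}
\begin{proof}
By~\eqref{eq:ignore} we may assume $n=a+d$. We imitate a square with the function
\begin{equation}\label{eq:phi}
\phi(s)=\sum_{r=0}^\ell\psi_r(s),\qquad\psi_r(s)=g(2^rs-4^r)+g(-2^rs-4^r)-2g(-4^r).
\end{equation}
By Lemma~\ref{lem:phi} in the Appendix there are absolute constants $0<c_0\le1\le C_0$ with $c_0s^2\le\phi(s)\le C_0s^2$ for $|s|\le d$. Put
\begin{equation*}
\gamma=(4C_0\ell)^{-1/2},\qquad t=\Big\lfloor\frac{c_0d}{16C_0\ell^2}\Big\rfloor,\qquad
f(y,x)=\sum_{\text{inner }Y\ni y}\ \ \sum_{\text{rows }w\text{ of }V_Y}\phi(\gamma\,w\cdot x),
\end{equation*}
where $\ell_0$ is so large that $t\ge1$. All arguments of $\phi$ have absolute value at most $\sqrt d$.

First we bound the normalization. Each $y$ lies in $\ell$ inner nodes, and $\|V_Y\|=1$. Hence $f(y,\cdot)$ is at most a convex combination of functions $\frac14(u\cdot x)^2$ with unit vectors $u$. For uniform $x$ and a standard Gaussian variable $N$,
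\begin{equation*}
\E\, e^{(u\cdot x)^2/4}=\E\, e^{N\,u\cdot x/\sqrt2}\le\E\, e^{N^2/4}=\sqrt2 .
\end{equation*}
By convexity, $Z_y:=\E_xe^{f(y,x)}\le\sqrt2$.

Next we bound the gain. Since $f\ge0$ and $p\ge p^+$, Lemmas~\ref{lem:spectral} and~\ref{lem:generic} with sufficiently small $\eta$ give
\begin{equation}\label{eq:gain}
\E_pf\ge c_0\gamma^2\sum_{Y\text{ inner}}(\kappa_Y-\eta)\ge\frac{c_0d\,\alpha}{8C_0\ell t}-1\ge2\ell\alpha-1\ge(1+\ln t)\alpha-1 .
\end{equation}
On the other hand, $\rho\ln(t\rho)\le(1+\ln t)(\rho-1/t)_+$ for $0\le\rho\le1$, as one sees by comparing derivatives on $[1/t,1]$. Taking $\rho=p(x|y)$, summing over $x$ and averaging over $y$ yields
\begin{equation}\label{eq:entropy}
\E_p\ln p(x|y)\le(1+\ln t)\alpha-\ln t .
\end{equation}
Define $q(y,x)=\frac12(p(y)+2^{-a})\,2^{-d}e^{f(y,x)}/Z_y$. By~\eqref{eq:gain} and~\eqref{eq:entropy},
\begin{equation*}
D(p\|q)\le d+\tfrac32+\log(e)\big(\E_p\ln p(x|y)-\E_pf\big)\le d-\log t+3\le n-a-\ell+2\log\ell+C .
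\end{equation*}

It remains to realize $p\mapsto q$ by a learning rule. The matrices $V_Y$ have $\ell2^a$ rows in total. So $\ln q$ is the sum of $2(\ell+1)\ell2^a$ terms of the form $1_Y(y)\,g(w\cdot x+c)$ and a function $\chi(y)$. All $w$, $c$ and $\chi(y)$ are continuous in $p$, and hence bounded. After adding a constant we may assume $\chi\ge1$. Then $\chi$ is a sum of $2^a$ further terms of the same form, with $Y=\{y\}$, $w=0$ and $c=g^{-1}(\chi(y))$. The Hamming distance $\operatorname{dist}(y,Y)$ to a face is an affine function of $y$, and
\begin{equation*}
g\big(w\cdot x+c-\Omega\operatorname{dist}(y,Y)\big)\longrightarrow1_Y(y)\,g(w\cdot x+c)\qquad(\Omega\to\infty),
\end{equation*}
uniformly in $p$. Thus each term costs one hidden unit, and there are at most $5\ell^22^a$ terms.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The lower bound follows from Corollary~\ref{cor:count} if $m\ge n$, and from Theorem~\ref{thm:hard} with $R=1$ if $m\le n$.

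For the upper bound we may assume that $\mu$ is large, since otherwise $m$ is bounded and $L_{n,m}\le n$ suffices. If $m\le2^{n/2}$, put
\begin{equation*}
a=\Big\lfloor\log\frac m{5\log^2\mu}\Big\rfloor,\qquad\ell=\Big\lfloor\log\frac\mu{5\log^2\mu}\Big\rfloor .
\end{equation*}
Then $\ell_0\le\ell\le a\le n/2$, $2^\ell\le n/2$ and $5\ell^22^a\le m$. Lemma~\ref{lem:upper} gives the claim.

If $m>2^{n/2}$, then $\mu=n$, and we use the construction of~\cite{MR} in the form of Lemma~\ref{lem:stars}. Let $k=\lfloor\log(mn/(2C_1\log n))\rfloor$. Then $n/2\le k\le n$ and $C_12^k\log k/k\le m$. Hence $L_{k,m}=0$, and~\eqref{eq:ignore} gives $L_{n,m}\le n-k\le n-\log(mn)+\log\log n+C$.
\end{proof}

\section{Conclusion}

We determined the best worst-case error of continuous learning rules for RBMs up to an additive term $O(\log\log\min\{m,n\})$. Up to logarithmic factors, such a rule can use $m\min\{m,n\}$ parameters. When there are at least as many hidden as visible units, these are all the parameters. When there are far fewer hidden units, the expressive power of the model cannot be exploited. The learning error can then be almost $n$ bits, whatever the training time, and even for the best of several runs.

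The lower bounds are worst-case statements in which the target depends on the rule, including its initial values. They do not exclude that a randomly initialized algorithm succeeds with high probability on each fixed target. The upper bound is attained by a rule designed for this purpose, and we do not know whether gradient training attains it. The exact order of the doubly logarithmic term also remains open.

\begin{thebibliography}{99}\small

\bibitem{Banaszczyk} W.~Banaszczyk. Balancing vectors and Gaussian measures of $n$-dimensional convex bodies. \emph{Random Structures \& Algorithms}, 12:351--360, 1998.

\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F.~Roy. \emph{Real Algebraic Geometry}. Springer, 1998.

\bibitem{DHM} R.~DeVore, R.~Howard, and C.~Micchelli. Optimal nonlinear approximation. \emph{Manuscripta Mathematica}, 63:469--478, 1989.

\bibitem{FD} M.~Ghashami, E.~Liberty, J.~M.~Phillips, and D.~P.~Woodruff. Frequent Directions: simple and deterministic matrix sketching. \emph{SIAM Journal on Computing}, 45:1762--1792, 2016.

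\bibitem{Hinton} G.~E.~Hinton. Training products of experts by minimizing contrastive divergence. \emph{Neural Computation}, 14:1771--1800, 2002.

\bibitem{HR} C.~R.~Hobby and J.~R.~Rice. A moment problem in $L_1$ approximation. \emph{Proceedings of the AMS}, 16:665--670, 1965.

\bibitem{KKV} P.~C.~Kainen, V.~K\r{u}rkov\'a, and A.~Vogt. Approximation by neural networks is not continuous. \emph{Neurocomputing}, 29:47--56, 1999.

\bibitem{LeRoux} N.~Le~Roux and Y.~Bengio. Representational power of restricted Boltzmann machines and deep belief networks. \emph{Neural Computation}, 20:1631--1649, 2008.

\bibitem{LSV} L.~Lov\'asz, J.~Spencer, and K.~Vesztergombi. Discrepancy of set-systems and matrices. \emph{European Journal of Combinatorics}, 7:151--160, 1986.

\bibitem{Review} G.~Mont\'ufar. Restricted Boltzmann machines: introduction and review. arXiv:1806.07066, 2018.

\bibitem{MA} G.~Mont\'ufar and N.~Ay. Refinements of universal approximation results for deep belief networks and restricted Boltzmann machines. \emph{Neural Computation}, 23:1306--1319, 2011.

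\bibitem{MR} G.~Mont\'ufar and J.~Rauh. Hierarchical models as marginals of hierarchical models. \emph{International Journal of Approximate Reasoning}, 88:531--546, 2017. Cited as in arXiv:1508.03606.

\bibitem{MRA} G.~Mont\'ufar, J.~Rauh, and N.~Ay. Expressive power and approximation errors of restricted Boltzmann machines. In \emph{Advances in NIPS 24}, pages 415--423, 2011. Cited as in arXiv:1406.3140.

\bibitem{MRA13} G.~Mont\'ufar, J.~Rauh, and N.~Ay. Maximal information divergence from statistical models defined by neural networks. In \emph{Geometric Science of Information}, 2013. arXiv:1303.0268.

\bibitem{Rauh} J.~Rauh. Optimally approximating exponential families. \emph{Kybernetika}, 49:199--215, 2013.

\bibitem{Servedio} R.~A.~Servedio. Every linear threshold function has a low-weight approximator. \emph{Computational Complexity}, 16:180--209, 2007.

\bibitem{Smolensky} P.~Smolensky. Information processing in dynamical systems: foundations of harmony theory. In \emph{Parallel Distributed Processing}, volume~1. MIT Press, 1986.

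\bibitem{Yarotsky} D.~Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. In \emph{Conference on Learning Theory}, 2018.

\end{thebibliography}

\appendix
\section{Appendix}

\begin{lemma}\label{lem:phi}
There are absolute constants $c_0,C_0>0$ such that the function~\eqref{eq:phi} satisfies $c_0s^2\le\phi(s)\le C_0s^2$ for $|s|\le2^\ell$.
\end{lemma}
\begin{proof}
Each $\psi_r$ is even and convex and vanishes at $0$, so it is non-negative. If $2^r\ge2|s|$, then $\psi_r''\le2\cdot4^re^{-4^r/2}$ on $[-|s|,|s|]$. Hence $\psi_r(s)\le4^re^{-4^r/2}s^2$, and these coefficients are summable. If $2^r<2|s|$, we use $\psi_r(s)\le2^r|s|$, and these terms add up to at most $4s^2$. This proves the upper bound.

For $|s|\le4$ the lower bound holds because $\psi_0''$ has a positive minimum on $[-4,4]$. For $4\le|s|\le2^\ell$ choose $r$ with $|s|/4<2^r\le|s|/2$. Then $\psi_r(s)\ge2^r(|s|-2^r)-1\ge s^2/8-1\ge s^2/16$.
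\end{proof}

The last lemma is the universal approximation theorem of Mont\'ufar and Rauh~\cite{MR}. We recall their construction in order to check that it is continuous in the target.

\begin{lemma}\label{lem:stars}
There is an absolute constant $C_1\ge1$ such that $L_{k,m}=0$ whenever $k\ge2$ and $m\ge C_12^k\log k/k$.
\end{lemma}
\begin{proof}
Use coordinates $x\in\{0,1\}^k$ and write $x_B=\prod_{i\in B}x_i$. By~\cite[Lemma 9 and Corollary 12]{MR} there is a family of at most $C_12^k\log k/k$ sets $B$ such that each subset of $\{1,\dots,k\}$ with at least two elements has the form $B\cup\{j\}$ with $j\notin B$. For $\vartheta$ in a bounded set, the hidden unit
\begin{equation*}
g\Big(\omega+\sum_{j\notin B}\vartheta_jx_j-\Omega\sum_{i\in B}(1-x_i)\Big)
\end{equation*}
is uniformly as close as we like to $x_B(\omega+\sum_{j\notin B}\vartheta_jx_j)$, if first $\omega$ and then $\Omega$ are chosen large.

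Fix $0<\eta<1$. The coefficients of the multilinear polynomial that represents $\ln((1-\eta)p+\eta2^{-k})$ are continuous in $p$. Go through the sets $B$ in order of decreasing size. At each step let $\vartheta_j$ be the current coefficient of $x_{B\cup\{j\}}$, choose $\omega$ and $\Omega$ large and independent of $p$, and subtract $x_B(\omega+\sum_{j\notin B}\vartheta_jx_j)$. This cancels the coefficients of all $x_{B\cup\{j\}}$ and otherwise changes only that of $x_B$. All coefficients remain continuous in $p$. At the end an affine function is left, which is supplied by the visible biases and the normalization. The resulting rules have maximal error at most $-\log(1-\eta)$ plus an arbitrarily small amount. Let $\eta\to0$.
\end{proof}

\end{document}
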